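# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR TWO-STAGE SUCCESSIVE OVERRELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson proved that, for a symmetric positive semidefinite linear complementarity problem, the two-stage successive overrelaxation (TSOR) algorithm can stop or accumulate only at solutions. We give a short, self-contained proof under the same positivity condition on the splitting and the same positive lower bound on the active set threshold. It consists of one estimate for the slope of the objective and one trial stepsize. A separate argument shows that the theorem remains true when the number of inner sweeps is unbounded.

**Key Words:** SOR, linear complementarity problem, sufficient decrease, natural residual

**Abbreviated title:** A Short Proof for Two-Stage SOR

## 1. INTRODUCTION

A sweep of successive overrelaxation (SOR) lowers a quadratic objective by at least a fixed multiple of the squared length of the step. The TSOR algorithm of Thompson [Thompson87] uses such sweeps to build a search direction. After an initial stage of projected SOR, each iteration makes $k$ unprojected sweeps on the variables above a threshold and a scaled gradient projection step on the others. It then searches along the combined direction. The analysis must cope with sweeps that leave the nonnegative orthant and with a partition of the variables that keeps changing.

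Theorem 3.1 of [Thompson87] states that, for a symmetric positive semidefinite matrix, TSOR can stop or accumulate only at solutions of the linear complementarity problem (LCP). Its proof has four parts.

1. Fixed points of the $k$-sweep map are shown to be solutions, using a convergence argument from [Mangasarian77].
2. The directions are shown to be bounded along convergent subsequences, by normalization, contradiction and induction on $k$.
3. The slope of the objective is estimated on each of the two blocks of variables.
4. Subsequences are extracted along which the partition is constant and the directions and feasible stepsizes converge. The limiting stepsize is then shown to be positive.

We know of no other proof of this theorem. A journal version appeared as [Medhi94]. We have not had access to its full text, so our comparisons refer to the report. The later methods of [Kočvara & Zowe94] and [Morales et al.08] are related, but they return repeatedly to projected relaxation on all the variables, which TSOR does not.

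We show that a sharper form of part 3 makes parts 1, 2 and 4 unnecessary. The original slope estimate keeps only the decrease made by the first sweep. If all $k$ decreases are kept, the slope bounds the length of the direction. It also bounds the natural residual of the LCP, a continuous function that does not depend on the partition or on $k$. One explicit trial stepsize then shows that the slope tends to zero along the whole sequence whenever there is an accumulation point. No result from the cited papers is assumed.

The tools are not new. The identity for the decrease in one sweep is classical; see [Ostrowski54] and [Mangasarian77]. The passage from decrease to slope by convexity, the estimate on the projected block, and the use of the threshold to obtain feasibility are all in [Thompson87]. Comparing the decrease with a residual is standard for feasible descent methods [Luo & Tseng93], and is done in [Wu & Xie24] for a variant of the projected Newton method of [Bertsekas82]. Our contribution is to show that TSOR admits such a direct argument.

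Section 2 recalls the algorithm and the residual. Section 3 proves Thompson's theorem, with $k$ either fixed, as in the original analysis, or variable and bounded, as in the original implementation. Section 4, which is not needed for that proof, removes the bound on $k$.

As for notation, $xy$ is the scalar product, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Minima of vectors and $z_+=\max\{z,0\}$ are taken componentwise. Index sets used as subscripts select subvectors and submatrices.

## 2. THE TSOR ALGORITHM

Throughout, $M\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $q\in\mathbb R^n$. Put

$$f(z):=\tfrac12 zMz+qz,\qquad g(z):=Mz+q .$$

The LCP asks for $z\ge0$ with $g(z)\ge0$ and $z\,g(z)=0$. Its solutions are the minimizers of $f$ over $z\ge 0$. For all $x$ and $y$,

$$f(x+y)=f(x)+g(x)y+\tfrac12\,yMy. \tag{2.1}$$

The parameters of the algorithm are numbers $\omega>0$ and $\bar\epsilon>0$, a positive diagonal matrix $E$, and a matrix $K$. The matrix $B:=(\omega E)^{-1}+K$, which need not be symmetric, is required to satisfy

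$$y\bigl(B-\tfrac12M\bigr)y\ge\gamma\|y\|^2\qquad\text{for all }y\in\mathbb R^n \tag{2.2}$$

for some $\gamma>0$. We decrease $\gamma$ if necessary so that $\gamma\le 1/(\omega E_{jj})$ for every $j$. Condition (2.2) implies that $B$ is positive definite, which is listed as a separate hypothesis in [Thompson87]. In particular, the principal submatrices of $B$ are nonsingular.

**Algorithm 2.1.** Start from any $z^0\ge0$.

**Step 1.** Perform finitely many iterations

$$z^{i+1}=\bigl(z^i-\omega E(g(z^i)+K(z^{i+1}-z^i))\bigr)_+ ,$$

stopping the algorithm if $z^{i+1}=z^i$.

**Step 2.** Repeat the following, where $z:=z^i$.

*Direction.* Choose $\epsilon^i\ge\bar\epsilon$ and an integer $k=k_i\ge1$. Let

$$I:=\{j\mid z_j\le\epsilon^i\},\qquad J:=\{j\mid z_j>\epsilon^i\}.$$

Starting from $x^0:=z$, make the sweeps $x^t:=x^{t-1}+s^t$ for $t=1,\dots,k$, where

$$s^t_I=0,\qquad B_{JJ}\,s^t_J=-g_J(x^{t-1}). \tag{2.3}$$

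Set

$$p_J:=x^k_J,\qquad p_I:=\bigl(z_I-\omega E_{II}\,g_I(z)\bigr)_+,\qquad d:=p-z, \tag{2.4}$$

and stop if $d=0$.

*Stepsize.* Let $z^{i+1}$ minimize $f$ over the nonnegative points of the line $\{z+\lambda d\mid\lambda\in\mathbb R\}$.

Multiplying (2.3) by $\omega E_{JJ}$ gives the sweep in the form of equation (2.6) of [Thompson87]. As there, the minimum in the line search is understood to be attained. It can fail to be attained only if $f$ is unbounded below on $z\ge0$, in which case the LCP has no solution. All iterates are nonnegative.

We express optimality through the natural residual

$$r(z):=z-\bigl(z-\omega E g(z)\bigr)_+=\min\{z,\ \omega E g(z)\}.$$

This function is continuous. Two numbers have minimum zero exactly when both are nonnegative and one vanishes, so

$$z\text{ solves the LCP}\iff r(z)=0. \tag{2.5}$$

## 3. PROOF OF CONVERGENCE

For an iteration of Step 2, let

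$$\delta=\delta_i:=-g(z)\,d$$

be the initial rate of decrease of $f$ along $d$. The following lemma shows that this number controls both the direction and the residual.

**Lemma 3.1.** *Let $\beta:=(1+\|\omega EB\|^2)/\gamma$. At every iteration of Step 2,*

$$\|d\|^2\le k\delta/\gamma\qquad\text{and}\qquad\|r(z)\|^2\le\beta\delta .$$

**Proof:** Write $r=r(z)$. By (2.4), $d=u+v$, where $u:=s^1+\dots+s^k$ vanishes on $I$, while $v_I:=-r_I$ and $v_J:=0$.

By (2.1), (2.3) and (2.2), each sweep satisfies

$$f(x^{t-1})-f(x^t)=s^t\bigl(B-\tfrac12M\bigr)s^t\ge\gamma\|s^t\|^2 .$$

The left sides sum to $f(z)-f(z+u)=-g(z)u-\frac12uMu$.

Since $z\ge0$, for each $j$ either $r_j=\omega E_{jj}g_j(z)$ or $0\le r_j\le\omega E_{jj}g_j(z)$. In both cases

$$g_j(z)\,r_j\ge\gamma r_j^2\qquad\text{and}\qquad |r_j|\le|\omega E_{jj}g_j(z)|. \tag{3.1}$$

The first inequality, summed over $I$, gives $-g(z)v\ge\gamma\|v\|^2$. Adding the estimates for $u$ and $v$, we obtain

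$$\delta\ \ge\ \gamma\Bigl(\|v\|^2+\sum_{t=1}^k\|s^t\|^2\Bigr)+\tfrac12uMu . \tag{3.2}$$

As $uMu\ge0$, the Cauchy–Schwarz inequality yields

$$\|d\|^2=\|v\|^2+\|u\|^2\le\|v\|^2+k\sum_{t=1}^k\|s^t\|^2\le k\delta/\gamma .$$

Finally, $g_J(z)=-(Bs^1)_J$ by (2.3), so the second inequality in (3.1) yields

$$\|r\|^2\le\|v\|^2+\|\omega EBs^1\|^2\le\beta\delta. \qquad ∎$$

**Theorem 3.1.** *(Thompson's convergence theorem) Let $M$ be symmetric positive semidefinite, let (2.2) hold, and suppose that $k_i\le\bar k$ for all $i$. If Algorithm 2.1 stops, its last iterate solves the LCP. If it does not stop, every accumulation point of $\{z^i\}$ is a solution.*

**Proof:** A stop in Step 1 gives $r(z^i)=0$ directly. A stop in Step 2 gives $\delta=0$, so $r(z^i)=0$ by Lemma 3.1. In either case (2.5) applies.

Suppose that the algorithm does not stop. By Lemma 3.1 and $\sqrt\delta\le1+\delta$, there is a constant $C\ge1$ such that at every iteration of Step 2

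$$dMd\le C\delta\qquad\text{and}\qquad\|d\|\le C\bar\epsilon\,(1+\delta). \tag{3.3}$$

For instance, take $C=\max\{1,\ \bar k\|M\|/\gamma,\ (\bar k/\gamma)^{1/2}/\bar\epsilon\}$. Consider the trial stepsize

$$\lambda:=\frac1{C(1+\delta)}\in(0,1].$$

The point $z+\lambda d$ is nonnegative. Indeed, on $I$ it is a convex combination of $z_I\ge0$ and $p_I\ge0$, and for $j\in J$ we have $z_j>\bar\epsilon\ge\lambda\|d\|$. The line search does at least as well as this point, and $\lambda\,dMd\le\delta$. Therefore

$$f(z^i)-f(z^{i+1})\ \ge\ \lambda\delta-\tfrac12\lambda^2\,dMd\ \ge\ \tfrac12\lambda\delta\ =\ \frac{\delta_i}{2C(1+\delta_i)} . \tag{3.4}$$

Thus $f(z^i)$ is nonincreasing in Step 2. If $\bar z$ is an accumulation point, it follows that $f(z^i)\to f(\bar z)$, and (3.4) forces $\delta_i\to0$. By Lemma 3.1, $r(z^i)\to0$. Hence $r(\bar z)=0$, and $\bar z$ solves the LCP. ∎

The same inequality gives information even when no accumulation point is assumed.

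**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, if the LCP has a solution, then $\sum_i\|r(z^i)\|^2<\infty$.*

**Proof:** Here $f$ is bounded below on $z\ge0$, so $\sum_i\delta_i/(1+\delta_i)<\infty$ by (3.4). Hence $\sum_i\delta_i<\infty$, and Lemma 3.1 applies. ∎

As observed in [Thompson87], ordinary SOR is a special case. Suppose that the diagonal part $D$ of $M$ is positive, let $E=D^{-1}$, and let $K$ be the strictly lower triangular part of $M$. Then $y(B-\frac12M)y=(\frac1\omega-\frac12)\,yDy$, so (2.2) holds for $0<\omega<2$.

## 4. IMPLEMENTATION WITH AN UNBOUNDED NUMBER OF SWEEPS

The implementation in [Thompson87] chooses $k_i$ by an inner tolerance, subject to a cap. We show that the theorem does not need the cap.

This requires an additional argument, because the factor $k$ in Lemma 3.1 cannot be dropped. Take $n=1$, $M=K=0$, $q=\omega E=\gamma=1$ and $z>\epsilon^i$. Then $d=-k$ and $\delta=k$. The example also shows that the combined slope estimate in [Thompson87], which is printed without this factor, must be read with the first sweep in place of the last.

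The sweeps can drift in this way along the null space of $M$. However, the component of the gradient in that space is constant, and this lets us bound the drift by a multiple of $\delta$. Treating the null space separately is familiar from the theory of semidefinite linear iterations [Keller65].

**Theorem 4.1.** *(Arbitrary numbers of sweeps) Let $M$ be symmetric positive semidefinite and let (2.2) hold. Then Theorem 3.1 and Corollary 3.1 remain true for any positive integers $k_i$, bounded or not.*

**Proof:** The bound $\bar k$ was used only to obtain (3.3), so it suffices to prove (3.3) with $C$ independent of $k$. Write $d=u+v$ as in Lemma 3.1. By (3.2), $\|v\|^2\le\delta/\gamma$ and $uMu\le2\delta$. Hence

$$dMd\le2uMu+2vMv\le(4+2\|M\|/\gamma)\,\delta .$$

It remains to bound $\|u\|$ by a constant multiple of $1+\delta$. There are only finitely many partitions $(I,J)$, so the constant may depend on the partition.

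Let $V:=\{y\mid y_I=0\}$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto $N:=\{y\in V\mid My=0\}$. For $y\in N$, (2.3) gives $yBs^t=-y\,g(x^{t-1})=-yq$. Thus $PBs^t=-Pq$ for every $t$. Together with (3.2), this gives

$$PBu=-kPq,\qquad k\|Pq\|^2=\sum_{t=1}^k\|PBs^t\|^2\le\|B\|^2\delta/\gamma .$$

Therefore $\|PBu\|\le c\delta$, where $c:=0$ if $Pq=0$ and $c:=\|B\|^2/(\gamma\|Pq\|)$ otherwise.

The seminorm $(yMy)^{1/2}+\|PBy\|$ is a norm on $V$. Indeed, if it vanishes at $y\in V$, then $y\in N$, so $yBy=yPBy=0$, and (2.2) gives $y=0$. By the equivalence of norms on $V$, there is a constant $c'$, independent of $z$ and $k$, such that

$$\|u\|\le c'\bigl((uMu)^{1/2}+\|PBu\|\bigr)\le c'\bigl(\sqrt{2\delta}+c\delta\bigr)\le c'(1+c)(1+\delta). \qquad ∎$$
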